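# Minimax-Optimal Meta Bayesian Optimization with an Unknown Gaussian Process Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret guarantees for Bayesian optimization usually presuppose the Gaussian process prior. Meta Bayesian optimization replaces this knowledge by $N$ earlier functions drawn from the same prior. For an unstructured prior, the available bounds require more training functions than queries and do not fall below the noise level. We determine the minimax regret of this problem up to logarithmic factors. Consider $T$ queries with unit noise on $M$ points, training noise of standard deviation $\tau$, and maximum information gain at most $\gamma$. For $N\gtrsim\gamma$, the optimal regret per query is $\min\{1,\sqrt{M/T},\rho\}$, where

$$\rho=\max\left\{\sqrt{\frac{\gamma}{T}},\ \left(\frac{\tau^4\gamma^2}{NT}\right)^{1/6},\ \frac{\tau}{N^{1/4}},\ \tau\sqrt{\frac{\gamma}{N}}\right\}.$$

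For $N\lesssim\gamma$, training data do not help in the worst case. Hence about $\max\{\gamma,\tau^4T^2/\gamma\}$ training functions are necessary and sufficient to recover the regret $\sqrt{\gamma T}$ of a known prior. The algorithm runs in polynomial time and does not need to know $\gamma$. It rests on comparing estimated and true covariances in the positive semidefinite order.

## 1 Introduction

Bayesian optimization (BO) searches for the maximum of an expensive function by querying where a Gaussian process (GP) posterior looks promising. If the function is drawn from a known prior on $M$ points, the cumulative regret after $T$ queries is $O(\sqrt{\gamma_TT\log(MT)})$, where $\gamma_T$ is the maximum information gain (Srinivas et al., 2010). The prior is seldom known, but data from related tasks are often available (Swersky et al., 2013). Wang, Kim and Kaelbling (2018) formalized their use as *meta BO*. There, $N$ functions from an arbitrary unknown GP prior are observed with noise on a finite domain, and a new function from that prior must then be optimized. For $N>T$ they bound the simple regret by a quantity of order $\sqrt{\gamma_T/T+\sigma^2}$, where $\sigma^2$ is the noise variance. The analysis of pre-trained GPs by Wang et al. (2024) has the same form. These bounds do not tend to zero. They leave open whether the known-prior regret can be recovered from a number of functions that depends only weakly on $M$, and what that number is.

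Other guarantees restrict the prior or depend polynomially on the dimension. They assume a finite list of candidate priors (Ziomek et al., 2025; Sandberg and Chehreghani, 2025), a sparse combination of known kernels (Kassraie et al., 2022), or a parametric kernel (H. Wang, 2026). Unrestricted Gaussian priors have been learned at a cost polynomial in the dimension (Simchowitz et al., 2021; Bastani et al., 2022; Peleg et al., 2022), which here is $M$.

Our starting point comes from safe multi-task BO. Building on Capone et al. (2022), Lübsen, Hespe and Eichler (2024) describe the uncertainty in a task correlation matrix by a largest generalized eigenvalue. They show that domination in this sense passes to posterior variances. The lesson we take is that variances can be controlled without estimating the covariance accurately, since a constant factor in the positive semidefinite order is enough. We apply this to the kernel over inputs, on the small subspaces that the optimizer uses. The posterior mean needs a separate argument, because a comparison of norms loses a factor proportional to the norm of the observations.

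**Contribution.** We prove matching upper and lower regret bounds for meta BO with known noise levels (Theorems 6 and 9). To our knowledge, they give the first vanishing regret with polylogarithmic dependence on $M$ for an arbitrary unknown prior, and the first lower bound in terms of $N$. If training and test noise are equal, about $T^2/\gamma$ functions are necessary and sufficient for the known-prior rate. With $N\asymp T$, as in the earlier analyses, the optimal regret per query on large domains is $(\gamma/T)^{1/3}+T^{-1/4}$. With noise-free training data, about $\gamma$ functions suffice, which can be far fewer than $T$.

## 2 Fundamentals

Let $\mathcal X$ be a set of $M\ge2$ points, and identify functions on $\mathcal X$ with vectors. We write $\mathbf 1_x$ for a coordinate vector, $|\cdot|$ for the Euclidean norm, and $\|a\|_A^2=a^TAa$. The letters $c,C$ denote positive absolute constants. For a horizon $T\ge2$, set

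$$L=\lceil20\log_2(MT)\rceil\ge40,\qquad \delta=5ML2^{-L},$$

so that $L^3\delta\le T^{-2}$.

**Assumption 1.** *The functions $f,f_1,\dots,f_N$ are independent with law $\mathcal N(\mu,K)$, where $|\mu(x)|\le1$ and $K_{xx}\le1$. The learner first receives $Y_j=f_j+\tau g_j$ for $j=1,\dots,N$, with independent $g_j\sim\mathcal N(0,I)$. It then chooses $x_1,\dots,x_T$ sequentially and observes $f(x_t)$ with independent standard normal noise. It knows $T$ and $\tau\ge0$, but neither $\mu$ nor $K$.*

The case $\tau=1$ is the observation model of Wang et al. (2018). The regret and the maximum information gain are

$$R_T=\mathbb E\sum_{t=1}^T\big(\max_xf(x)-f(x_t)\big),\qquad \gamma_T(K)=\max_{X\in\mathcal X^T}\tfrac12\log\det(I+K_{XX}).$$

The expected simple regret of the best query is at most $R_T/T$. Throughout, $\rho$ is the quantity displayed in the abstract.

### 2.1 Gaussian Processes

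The algorithm stores linear measurements $z=B^Tf+g$ with $g\sim\mathcal N(0,I)$. We call $(B,z)$ a *record* if each column of $B$, and the decision to add it, depends only on earlier entries of $z$ and on auxiliary variables independent of $(f,g)$. The training data are such variables. Put

$$G=I+B^TKB,\qquad \zeta=z-B^T\mu,\qquad w_*=G^{-1}B^TK\mathbf 1_x .$$

Given the record and the auxiliary variables, $f(x)$ is Gaussian with mean $\mu_z(x)=\mu(x)+w_*^T\zeta$ and variance $v(x)=K_{xx}-\|w_*\|_G^2$. Completing the square gives, for every $w$,

$$\|\mathbf 1_x-Bw\|_K^2+|w|^2=v(x)+\|w-w_*\|_G^2. \tag{1}$$

If $K=\Phi\Phi^T$ and $\phi_x^T$ is row $x$ of $\Phi$, the Woodbury identity gives

$$v(x)=\phi_x^T(I+\Phi^TBB^T\Phi)^{-1}\phi_x. \tag{2}$$

Finally, $\|\zeta\|_{G^{-1}}^2$ is the sum of the squared standardized innovations of $z$, which are independent standard normals. If $B$ has at most $m$ columns, the chi-square bound of Laurent and Massart (2000) yields

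$$\mathbb P\big(\|\zeta\|_{G^{-1}}^2>5m\big)\le e^{-m}. \tag{3}$$

### 2.2 Learning the Prior

Split the training data into $L^3$ batches of $2n$ functions, where $n=\lfloor N/(2L^3)\rfloor$. Each batch provides its average $\bar Y$ and the unbiased estimate

$$\hat K=\frac1{2n}\sum_{j=1}^n(Y_{2j}-Y_{2j-1})(Y_{2j}-Y_{2j-1})^T-\tau^2I .$$

A batch is *fresh* if nothing computed so far depends on it. Write $\Sigma=K+\tau^2I$.

**Lemma 2.** *There is an absolute constant $c_0$ such that $\eta=c_0\sqrt{L/n}$ has the following property. Fix a subspace $W$ of dimension at most $q\geq 1$, with $\eta\sqrt q\le1$. With probability at least $1-2e^{-L}$,*

$$|a^T(\hat K-K)b|\le\eta\sqrt q\,\|a\|_\Sigma\|b\|_\Sigma\qquad\forall a,b\in W.$$

*For fixed $a$, we have $|a^T(\bar Y-\mu)|\le\eta\|a\|_\Sigma$ with the same probability.*

*Proof.* Let $\theta=\sqrt{(q+L)/n}$. With probability at least $1-2e^{-L}$, the empirical second moment of $n$ standard Gaussian vectors in $\mathbb R^q$ is within $C\max\{\theta,\theta^2\}$ of $I$ in operator norm (Vershynin, 2018, Theorem 4.6.1). Apply this after whitening $\Sigma$ on $W$, and use $q+L\le2qL$. The second claim is a Gaussian tail bound. ∎

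## 3 Extension of Uniform Error Bounds to an Unknown Prior

We fix an integer $d\ge1$, which serves as a guess for the information gain, and define

$$m=dL^2,\qquad \varepsilon=200\max\left\{\sqrt{\frac mT},\ \Big(\frac{\eta^2m^2\tau^4}{T}\Big)^{1/6},\ \tau\sqrt\eta,\ \tau\eta\sqrt m\right\},$$

$$s=\left\lceil2m+\Big(\frac{200\,\eta m\tau^2}{\varepsilon^2}\Big)^2\right\rceil,\qquad \lambda_\alpha=\frac{\alpha^2s}{m},\qquad \kappa^2=1+\frac{\tau^2}{\lambda_\varepsilon}.$$

Here $m$ bounds the length of the record and $\varepsilon$ is the final accuracy. To reach an accuracy $\alpha\ge\varepsilon$, we will measure $s$ points at a time with noise variance $\lambda_\alpha$.

We call $d$ *admissible* if $n\ge1$, $\eta\sqrt m\le1/200$ and $\varepsilon\le\min\{1/2,\sqrt{M/T}\}$. In this section $d$ is admissible. Then

$$\eta\sqrt s\,\kappa^2\le\frac1{50},\qquad \eta\sqrt m\,\kappa\tau\le\frac{\varepsilon}{50},\qquad \eta\tau^2\le\frac{\varepsilon^2}{50}, \tag{4}$$

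$$s\le10^{-4}T\varepsilon^2,\qquad (s+1)\lceil1/\lambda_\varepsilon\rceil\le T. \tag{5}$$

For the first inequality in (4), note that $\eta\sqrt s\le\eta\sqrt{3m}+200\eta^2m\tau^2/\varepsilon^2\le3/200$ and $\eta\sqrt s\,\tau^2/\lambda_\varepsilon\le1/200$. For the second, both terms of $\eta^2m\kappa^2\tau^2$ are at most $(\varepsilon/200)^2$. The third inequality and the bound on $s$ follow from the definition of $\varepsilon$. Lastly, $(s+1)\lceil1/\lambda_\varepsilon\rceil\le2s+2m/\varepsilon^2\le T$.

The first result shows that $d$ measurements, chosen with an estimated covariance, reduce the true posterior variance on half of any set.

**Lemma 3.** *Let $d\ge4\gamma_T(K)$, $\alpha\ge\varepsilon$, and $U\subseteq\mathcal X$ with $|U|>s$. Draw $S\subset U$ uniformly with $|S|=s$. Let $V$ hold $d$ leading orthonormal eigenvectors of $\hat K_{SS}$, computed from a fresh batch. There is a set $U'\subseteq U\setminus S$, determined by $S$ and $K$, with $\mathbb E|U'|\le|U|/2$ and the following property. With probability at least $1-\delta$, every $B$ that contains the columns of $V/\sqrt{\lambda_\alpha}$, padded with zeros, satisfies*

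$$v(x)\le\alpha^2\qquad\forall x\in U\setminus(S\cup U').$$

*Proof.* See Appendix A. ∎

A small posterior variance is useful only if the posterior mean can be computed. Weights with $\|w-w_*\|_G\approx\alpha$ are not sufficient. The matrix $B$ depends on $z$, and Cauchy–Schwarz with (3) bounds the error of the mean only by about $\alpha\sqrt m$. We therefore use the estimated Gram matrix only as a preconditioner, and correct the weights repeatedly with fresh batches. This resembles the iterative sketching of Pilanci and Wainwright (2016).

From a fresh batch form $\hat G=I+B^T\hat KB$, replacing it by $I$ if it is singular. With further fresh batches $\hat K_0,\dots,\hat K_{L-1}$, iterate for each $x$:

$$w_0=0,\qquad a_j=\mathbf 1_x-Bw_j,\qquad w_{j+1}=w_j+\hat G^{-1}(B^T\hat K_ja_j-w_j). \tag{6}$$

With one last fresh batch $(\bar Y,\hat K_L)$, output

$$\hat\mu_z(x)=a_L^T\bar Y+w_L^Tz,\qquad \hat v(x)=a_L^T\hat K_La_L+|w_L|^2. \tag{7}$$

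**Lemma 4.** *Fix $(B,z)$ such that $B$ has fewer than $m$ columns, $B^TB\preceq I/\lambda_\varepsilon$, and $\|\zeta\|_{G^{-1}}^2\le5m$. With probability at least $1-M(4L+5)e^{-L}$, all $x\in\mathcal X$ satisfy*

$$|\hat\mu_z(x)-\mu_z(x)|\le\sqrt{v(x)}+\varepsilon,\qquad |\hat v(x)-v(x)|\le\frac{v(x)+\varepsilon^2}{4}.$$

*Proof.* See Appendix B. ∎

This gives error bounds that remain valid when the guess $d$ is too small.

**Theorem 5.** *Let $(B,z)$ be a record with fewer than $m$ columns and $B^TB\preceq I/\lambda_\varepsilon$. With probability at least $1-\delta$, for all $x\in\mathcal X$ and $\alpha\ge\varepsilon$,*

$$v(x)\le\alpha^2\ \Longrightarrow\ \hat v(x)\le2\alpha^2\ \Longrightarrow\ |f(x)-\hat\mu_z(x)|\le3\sqrt L\,\alpha .$$

*Proof.* The inequality $|f(x)-\mu_z(x)|\le\sqrt{2Lv(x)}$ holds for all $x$ except with probability $2Me^{-L}$. Together with (3) and Lemma 4, the total failure probability is at most $\delta$. The first implication follows directly from Lemma 4. If $\hat v(x)\le2\alpha^2$, that lemma gives $v(x)\le3\alpha^2$. The error is then at most $(\sqrt{6L}+\sqrt3+1)\alpha\le3\sqrt L\alpha$. ∎

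## 4 Meta Bayesian Optimization

The algorithm eliminates points in phases, as Li and Scarlett (2022) do for a known kernel. It keeps two sets of candidates. Points in $\mathcal A$ are predicted from the record, and points in a short list $\mathcal D$ are measured directly.

Direct measurements can reveal components of $f$ whose covariance the training data cannot resolve. We therefore keep them out of the record. Their only effect on $\mathcal A$ is that they may discard it entirely.

> **Algorithm 1.** Stop as soon as $T$ queries have been made. For each admissible $d=1,2,4,\dots$ in turn, perform the following *run*. Each run starts anew and may reuse the training batches.
>
> Set $\mathcal A=\mathcal X$ and $\mathcal D=\emptyset$, and start an empty record. For $\alpha=\frac12,\frac14,\dots$ with $\alpha\ge\varepsilon$, perform a *phase*:
>
> 1. Set $U=\mathcal A$. While $|U|>s$, and at most $L$ times, play a *round*:
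>    - (a) Draw $S\subset U$ uniformly with $|S|=s$. Remove it from $U$ and $\mathcal A$, and add it to $\mathcal D$.
>    - (b) Query each point of $S$ exactly $\lceil1/\lambda_\alpha\rceil$ times and average. Add independent Gaussian noise to obtain $\bar y\sim\mathcal N(f_S,\lambda_\alpha I)$.
>    - (c) Compute $V$ as in Lemma 3. Append $V/\sqrt{\lambda_\alpha}$ to $B$ and $V^T\bar y/\sqrt{\lambda_\alpha}$ to $z$. Discard $\bar y$.
>    - (d) Compute (6) and (7). For each $x\in U$ with $\hat v(x)\le2\alpha^2$, set $\hat f(x)=\hat\mu_z(x)$ and remove $x$ from $U$.
> 2. If $|U|>s$, abort the run. Otherwise move $U$ from $\mathcal A$ to $\mathcal D$.
> 3. For each $x\in\mathcal D$, let $\hat f(x)$ be the average of $\alpha^{-2}$ new queries.
> 4. Let $F_{\mathcal A}=\max_{\mathcal A}\hat f$, $F=\max_{\mathcal A\cup\mathcal D}\hat f$ and $\Delta=3\sqrt L\alpha$. Delete from $\mathcal A$ the points with $\hat f<F_{\mathcal A}-2\Delta$. Delete from $\mathcal D$ the points with $\hat f<F-2\Delta$.
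> 5. If $F_{\mathcal A}<F-2\Delta$, set $\mathcal A=\emptyset$.
>
> If a run completes all its phases, query one surviving point until the end. If no run does, apply the multi-armed UCB algorithm to $\mathcal X$.

**Theorem 6.** *Let Assumption 1 hold and let $\gamma\ge\max\{1,\gamma_T(K)\}$. If $N\ge CL^6\gamma$, Algorithm 1 satisfies*

$$R_T\le CL^7\,T\min\{1,\sqrt{M/T},\rho\}.$$

*For every $N$, the same bound holds with $\rho$ omitted. The algorithm does not use $\gamma$, and its running time is polynomial in $M$, $N$ and $T$.*

*Proof.* **Validity of the record.** For each admissible $d$, consider a virtual run that omits step 5, ignores the horizon, and has its own query noise and random choices. Its sets $\mathcal A,U,S$ and its matrix $B$ depend on $f$ only through $z$. Hence $(B,z)$ is a record. The rounds of the actual run, if that run takes place, are an initial segment of the virtual rounds. It therefore suffices to control the virtual rounds for all $d$ simultaneously.

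Admissibility gives $m\le T$, and we have $\varepsilon\ge T^{-1/2}$. So there are at most $L$ runs, each with at most $L/20$ phases and $L^2/20$ rounds. A round uses $L+3$ batches and adds $d$ columns. Thus the batches suffice, and $B$ has fewer than $m$ columns. The sets $S$ of a run are disjoint, so the columns of $B$ are orthogonal and $B^TB\preceq I/\lambda_\varepsilon$.

**The good event.** We require the following:

- (i) $|f(x)|\le3\sqrt L$ for all $x$.
- (ii) The conclusion of Theorem 5 holds in every round, and so does that of Lemma 3 when $d\ge4\gamma$.
- (iii) All averages in step 3 have error at most $\Delta$.
- (iv) No run with $d\ge4\gamma$ aborts.

Requirement (i) fails with probability at most $\delta$, (ii) at most $2\delta$ per round, and (iii) at most $\delta$ per phase.

For (iv), fix a phase. Let $Z_i$ be the size of $U$ after round $i$ if that round is played and (ii) has held up to and including it. Otherwise let $Z_i=0$. Under (ii), every point of $U\setminus(S\cup U')$ passes the test in step 1(d). Lemma 3 therefore gives $\mathbb EZ_i\le M2^{-i}$. An abort under (ii) implies $Z_L\ge1$, which has probability at most $M2^{-L}\le\delta$.

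Altogether, the good event fails with probability at most $L^3\delta\le T^{-2}$. Since $\mathbb E\max_xf(x)^2\le CL$, Cauchy–Schwarz shows that its complement contributes at most $C\sqrt L$ to $R_T$.

**Regret of a run.** On the good event, every value $\hat f(x)$ used in step 4 is within $\Delta$ of $f(x)$. A maximizer of $f$ thus has $\hat f\ge F-2\Delta$ and survives steps 4 and 5. Every survivor has $\hat f\ge F-4\Delta$ and is therefore within $6\Delta$ of the maximum. Using (i) for the first phase, each query in phase $\alpha$ has regret at most $36\sqrt L\alpha$.

Since $|\mathcal D|\le L^2s$ and $m\le s$, the phase makes at most

$$L(s+m/\alpha^2)+L^2s/\alpha^2\le3L^2s/\alpha^2$$

queries. Summing over the phases and using (5), the run costs at most $CL^{5/2}s/\varepsilon\le CL^{5/2}T\varepsilon$. The last phase has $\alpha<2\varepsilon$, so committing to a survivor costs at most $36\sqrt LT\varepsilon$.

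**Total regret.** Given $f$, UCB has expected regret at most $8\sqrt{MT\log T}+3\sum_x(\max f-f(x))$ (Lattimore and Szepesvári, 2020, Theorem 7.2). Using the trivial bound when $M>T$, it contributes at most $C\sqrt L\,T\min\{1,\sqrt{M/T}\}$. Every admissible $d$ has $\varepsilon\le\min\{1,\sqrt{M/T}\}$, so the bound without $\rho$ follows.

Now let $N\ge CL^6\gamma$, and let $d^*$ be the power of two in $[4\gamma,8\gamma)$. Since $\eta^2\le CL^4/N$, this guess satisfies $\eta\sqrt m\le1/200$ and $\varepsilon(d^*)\le CL^3\rho$.

If $d^*$ is not admissible, then $\min\{1/2,\sqrt{M/T}\}\le CL^3\rho$, and the bounds already proved give the claim. If it is admissible, then on the good event only runs with $d\le d^*$ occur and UCB is not used. As $\varepsilon$ is nondecreasing in $d$, the regret is at most $CL^{7/2}T\varepsilon(d^*)$, which again gives the claim. ∎

## 5 Lower Bounds

We now show that each term of $\rho$ is unavoidable, even if the mean is known to be zero. The tool is the usual change of measure for bandits, applied to a randomly chosen prior.

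**Lemma 7.** *Let a random variable $\omega$ determine a point $x^*$, functions $f,f'$ that agree outside $x^*$, and laws $P,P'$ of the training data. Let $\mathbb P$ and $\mathbb P'$ describe an algorithm run with $(P,f)$ and $(P',f')$, respectively. If $n_*$ counts the queries at $x^*$, then*

$$\mathbb P(n_*>T/2)\le\frac{2\,\mathbb E'n_*}{T}+\sqrt{\tfrac12\mathbb E\,\mathrm{KL}(P'\|P)}+\tfrac12\sqrt{\mathbb E'n_*\cdot\mathbb E\big(f(x^*)-f'(x^*)\big)^2}.$$

*Proof.* See Appendix C. ∎

The hard priors live on $p\le M$ points and vanish elsewhere. Let $\xi\sim\mathcal N(0,I_p)$ and $x^*=\arg\max_x\xi_x$. Obtain $\xi'$ from $\xi$ by replacing $\xi_{x^*}$ with an independent standard normal. For a scale $\alpha>0$ and an independent $p\times(d-1)$ standard Gaussian matrix $\Xi$, set

$$K=\frac{\alpha^2}{d}\big(\xi\xi^T+\Xi\Xi^T\big). \tag{8}$$

Let $P_\xi$ be the law of the training data given $\xi$, with $\Xi$ integrated out.

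**Lemma 8.** *With the convention $1/0=\infty$,*

$$\mathbb E\,\mathrm{KL}(P_{\xi'}\|P_\xi)\le CLN\min\left\{\frac{p\alpha^4}{d^2\tau^4},\ \frac{\alpha^2}{d\tau^2},\ \frac1{(d-N-2)_+}\right\}.$$

*Proof.* See Appendix D. ∎

**Theorem 9.** *Let $M\ge100$ and $\gamma\ge50\log(1+T)$. For every algorithm there is a prior satisfying Assumption 1, with $\mu=0$ and $\gamma_T(K)\le\gamma$, such that*

$$R_T\ge cL^{-3/2}\,T\min\{1,\sqrt{M/T},\rho\}.$$

*If $N\le c\gamma/L^2$, the same holds with $\rho$ omitted, even for $\tau=0$.*

*Proof.* Let $d=\lfloor2\gamma/\log(1+T)\rfloor$, so that $d\ge\max\{100,\gamma/L\}$. Every $K$ of rank at most $d$ with diagonal at most one has $\gamma_T(K)\le\frac d2\log(1+T)\le\gamma$. Choose a small constant $c_1$, then a sufficiently small $c_2\le c_1$, and set

$$\alpha=\frac{c_2}{L}\min\{1,\sqrt{M/T},\rho\},\qquad p=\max\{100,\lceil LT\alpha^2/c_1^2\rceil\}\le M .$$

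For the last claim of the theorem, omit $\rho$ from $\alpha$. In each case below we verify

$$\mathbb E'n_*\le2T/p,\qquad \mathbb E\big(f(x^*)-f'(x^*)\big)^2\le CL\alpha^2,\qquad \mathbb E\,\mathrm{KL}(P'\|P)\le10^{-3}. \tag{9}$$

Lemma 7 then gives $\mathbb P(n_*>T/2)\le0.04+0.03+Cc_1\le0.1$.

**One hidden point.** Suppose that $\alpha\le c_2\tau N^{-1/4}$. In this case only, take $x^*$ uniform among the $p$ points, $K=\alpha^2\mathbf 1_{x^*}\mathbf 1_{x^*}^T$ and $f\sim\mathcal N(0,K)$. Compare with $f'=0$ and the training law of $K=0$. Then $\mathbb E'n_*\le T/p$, and the divergence is at most $N\alpha^4/(2\tau^4)$ by (13) in Appendix D. Hence (9) holds. Since $\mathbb P(f(x^*)\ge\alpha/2)>0.3$, the average regret is at least $0.2\,T\alpha/4$.

**The remaining cases.** Take $\xi,\xi',x^*$ as defined before Lemma 8, and let $f=\alpha\chi\xi$ and $f'=\alpha\chi\xi'$ with the following choices.

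- If $p\le d$, use $K=\alpha^2I_p$ and $\chi=1$. The training data are independent of $\xi$, so $P=P'$.
- If $p>d$, use (8) with $P=P_\xi$ and $P'=P_{\xi'}$. Let $\chi=|\theta|/\sqrt d$ for an independent $\theta\sim\mathcal N(0,I_d)$.

In the second case, rotational invariance shows that $(K,f)$ has the same law as $(K,\alpha[\xi,\Xi]\theta/\sqrt d)$. Thus $f$ has law $\mathcal N(0,K)$ given $K$, as required.

Let $\nu_x(\xi,\chi)$ be the conditional expected number of queries at $x$. Let $\Psi$ be the standard normal tail function and $\xi_{(2)}$ the second largest entry of $\xi$. Integrating out the replaced coordinate gives

$$\mathbb E'n_*=\sum_x\mathbb E\Big[\Psi\big(\max_{y\ne x}\xi_y\big)\,\nu_x(\xi,\chi)\Big]\le T\,\mathbb E\Psi(\xi_{(2)})=\frac{2T}{p+1}.$$

The second condition in (9) follows from $\mathbb E\chi^2=1$ and $\mathbb E\max_x\xi_x^2\le CL$.

The third condition is trivial if $p\le d$, which is so whenever $\alpha\le c_2L^{-1}\sqrt{\gamma/T}$. Otherwise $p\le2LT\alpha^2/c_1^2$, and we apply Lemma 8 with $d\ge\gamma/L$:

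- If $\alpha\le c_2L^{-1}(\tau^4\gamma^2/(NT))^{1/6}$, its first bound is at most $Cc_2^6/c_1^2$.
- If $\alpha\le c_2L^{-1}\tau\sqrt{\gamma/N}$, its second bound is at most $Cc_2^2$.
- If $N\le c\gamma/L^2$, its third bound is at most $Cc$.

This covers all four terms of $\rho$ and the last claim, so (9) holds.

It remains to bound the gap. Given $\xi_{(2)}=t$, the maximum is a standard normal conditioned to exceed $t$. The normal hazard rate at $u$ is at most $u_++1$, so

$$\mathbb P(\xi_{x^*}-\xi_{(2)}\le h)\le Ch\sqrt L\qquad\text{for }0<h\le1 .$$

Since $p,d\ge100$, with probability at least $0.9$ we have $\chi\ge1/2$, $\xi_{(2)}\ge0$ and $\xi_{x^*}-\xi_{(2)}\ge c/\sqrt L$. On this event every query outside $x^*$ has regret at least $c\alpha/\sqrt L$.

Moreover, $\mathbb E\max_xK_{xx}\le CL\alpha^2$, so $\max_xK_{xx}\le1$ with probability at least $0.9$. The expected regret restricted to such $K$ is therefore at least $0.7\cdot\frac T2\cdot c\alpha/\sqrt L$. At least one of these $K$ attains the bound. ∎

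The two theorems determine the number of training functions.

**Corollary 10.** *Let $M\ge100$, $\gamma\ge50\log(1+T)$ and $N_*=\max\{\gamma,\tau^4T^2/\gamma\}$. Consider the priors with $\gamma_T(K)\le\gamma$.*

1. *If $N\ge CL^6N_*$, Algorithm 1 has $R_T\le CL^7\sqrt{\gamma T}$ for all of them.*
2. *If $N\le N_*/\Lambda^6$ with $\Lambda^6\ge CL^2$, every algorithm has $R_T\ge cL^{-3/2}\min\{T,\sqrt{MT},\Lambda\sqrt{\gamma T}\}$ for one of them.*

*Proof.* We have $N_*\ge\tau^2T$. For $N\ge N_*$, every term of $\rho$ is therefore at most $\sqrt{\gamma/T}$, and Theorem 6 applies. In part 2, either $N\le c\gamma/L^2$ or the second term of $\rho$ is at least $\Lambda\sqrt{\gamma/T}$. Theorem 9 covers both cases. ∎

The exponent $1/6$ has a simple interpretation. A rank-$\gamma$ signal of variance $\alpha^2$ on $p$ points has eigenvalues near $p\alpha^2/\gamma$. These lie below the detection threshold $\tau^2\sqrt{p/N}$ of principal component analysis (Baik et al., 2005) when $p\lesssim\tau^4\gamma^2/(N\alpha^4)$. Examining the points one by one takes $p/\alpha^2$ queries. Both approaches fail for some $p$ when $\alpha^6\lesssim\tau^4\gamma^2/(NT)$.

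## 6 Conclusion and Outlook

We determined the minimax regret of meta BO with an arbitrary unknown GP prior, up to powers of $\log(MT)$ in the regret and in the number of training functions. The noise floor of the earlier bounds can be removed. Noise in the training data is nevertheless costly: at equal training and test noise, it raises the number of functions needed for the known-prior rate from about $\gamma$ to about $T^2/\gamma$.

The results have several limits. The logarithmic factors are large, and the transition within a polylogarithmic factor of $N=\gamma$ is not resolved. The lower bound is a worst case over priors of given information gain, so particular kernels may need less data. Unlike the method of Wang et al. (2018), the algorithm uses the noise variances. Removing this requirement, and allowing training functions observed only on parts of the domain, are natural next steps.

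## Appendix A. Proof of Lemma 3

Write $\lambda=\lambda_\alpha$. By (5), any set $S'$ of at most $s+1$ points can be queried $\lceil1/\lambda\rceil$ times per point within $T$ queries. Since $t/(1+t)\le\log(1+t)$,

$$\operatorname{tr}\big(K_{S'S'}(K_{S'S'}+\lambda I)^{-1}\big)\le\log\det(I+K_{S'S'}/\lambda)\le2\gamma_T(K)\le d/2. \tag{10}$$

In particular, the $(d+1)$-st largest eigenvalue of $K_{SS}$ is at most $\lambda$.

Let $v_S(x)=\phi_x^T(I+\Phi_S^T\Phi_S/\lambda)^{-1}\phi_x$ be the posterior variance after observing all of $f_S$ with noise variance $\lambda$. For $x\notin S$ and $S'=S\cup\{x\}$, the diagonal entry at $x$ of the matrix in the trace equals $v_S(x)/(v_S(x)+\lambda)$. Let $U'$ be the set of $x\in U\setminus S$ for which this ratio exceeds $d/s$.

We use the exchangeability argument of Cohen et al. (2015). If $x$ is uniform in $U\setminus S$, then given $S'$ it is uniform in $S'$. By (10), the ratio has mean at most $d/(2s)$. Markov's inequality gives $\mathbb E|U'|\le|U|/2$. Since $d/s\le1/2$, all other points of $U\setminus S$ satisfy

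$$v_S(x)\le2\lambda d/s=2\alpha^2/L^2 .$$

It remains to compare $v$ with $v_S$. We have $\Sigma_{SS}\preceq\kappa^2(K_{SS}+\lambda I)$. Lemma 2 and (4) thus give, with probability at least $1-\delta$,

$$\tfrac{49}{50}(K_{SS}+\lambda I)\preceq\hat K_{SS}+\lambda I\preceq\tfrac{51}{50}(K_{SS}+\lambda I).$$

By the right inequality, the $(d+1)$-st eigenvalue of the middle matrix is at most $\frac{51}{50}\cdot2\lambda$. By the left inequality, every unit vector $u$ orthogonal to $V$ then has $u^T(K_{SS}+\lambda I)u\le\frac{51}{49}\cdot2\lambda\le3\lambda$. Hence $\Phi_S^T(I-VV^T)\Phi_S\preceq2\lambda I$, and

$$I+\Phi_S^T\Phi_S/\lambda\ \preceq\ 3I+\Phi_S^TVV^T\Phi_S/\lambda\ \preceq\ 3(I+\Phi^TBB^T\Phi).$$

Inverting and using (2) gives $v(x)\le3v_S(x)\le\alpha^2$ on $U\setminus(S\cup U')$. ∎

## Appendix B. Proof of Lemma 4

We apply Lemma 2 once to $\hat G$, and $2L+2$ times for each $x$, always conditionally on the earlier batches. This accounts for the stated probability.

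**The preconditioner.** Every $u$ satisfies

$$\|Bu\|_\Sigma^2\le\|Bu\|_K^2+\tau^2|u|^2/\lambda_\varepsilon\le\kappa^2\|u\|_G^2 .$$

Lemma 2, (4) and $m\le s$ therefore give $\frac{49}{50}G\preceq\hat G\preceq\frac{51}{50}G$. With $H=I-\hat G^{-1}G$, it follows that

$$\|Hu\|_G\le\tfrac1{49}\|u\|_G,\qquad \|H^Tu\|_{G^{-1}}\le\tfrac1{49}\|u\|_{G^{-1}},\qquad \|\hat G^{-1}u\|_G\le2\|u\|_{G^{-1}}.$$

**Error of the weights.** Fix $x$, and write $v=v(x)$, $r=\sqrt v+\varepsilon$, $u_j=w_j-w_*$ and $E_j=\hat K_j-K$. Since $B^TKa_j-w_j=-Gu_j$, iteration (6) reads

$$u_{j+1}=Hu_j+\hat G^{-1}B^TE_ja_j,\qquad \|u_0\|_G^2\le K_{xx}\le1. \tag{11}$$

The triangle inequality and (1) give

$$\|a_j\|_\Sigma\le\tau+\sqrt{\|a_j\|_K^2+\tau^2|Bw_j|^2}\le\tau+\kappa\sqrt{v+\|u_j\|_G^2}. \tag{12}$$

Put $b_j=\eta\sqrt m\,\kappa\|a_j\|_\Sigma$. By (4) and (12), $b_j\le(r+\|u_j\|_G)/50$. Lemma 2 on the span of $a_j$ and the columns of $B$ gives $\|B^TE_ja_j\|_{G^{-1}}\le b_j$. So (11) implies $\|u_{j+1}\|_G\le\|u_j\|_G/10+r/25$. By induction,

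$$\|u_j\|_G\le10^{-j}+r/20,\qquad b_j\le(1.05\,r+10^{-j})/50 .$$

In particular, $\|u_L\|_G\le r/10$.

**Error of the mean.** Unrolling (11) gives

$$\zeta^Tu_L=\zeta^TH^Lu_0+\sum_{j=0}^{L-1}(Bh_j)^TE_ja_j,\qquad h_j=\hat G^{-1}(H^T)^{L-1-j}\zeta,$$

where $\|h_j\|_G\le2\sqrt{5m}\,10^{-(L-1-j)}$. Neither $h_j$ nor $a_j$ depends on the batch behind $E_j$. We may therefore apply Lemma 2 with $q=2$ instead of $q=m$, which saves the factor $\sqrt m$:

$$|(Bh_j)^TE_ja_j|\le\sqrt2\,\eta\kappa\|h_j\|_G\|a_j\|_\Sigma\le2\sqrt{10}\cdot10^{-(L-1-j)}\,b_j .$$

Summing, and using $L\le\sqrt m$ and $\varepsilon\ge200\sqrt{m/T}$, we obtain

$$|\zeta^Tu_L|\le0.15\,r+(\sqrt{5m}+2L)10^{-L}\le r/2 .$$

By (7), $\hat\mu_z(x)-\mu_z(x)=\zeta^Tu_L+a_L^T(\bar Y-\mu)$. The last term has absolute value at most $\eta\|a_L\|_\Sigma\le b_L\le r/2$. This proves the first claim.

**Error of the variance.** By (1), $\hat v(x)-v=\|u_L\|_G^2+a_L^TE_La_L$. Lemma 2 with $q=1$, together with (12) and (4), gives

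$$|\hat v(x)-v|\le\frac{r^2}{100}+2\eta\tau^2+2\eta\kappa^2\Big(v+\frac{r^2}{100}\Big)\le\frac{r^2}{8}\le\frac{v+\varepsilon^2}{4}.\qquad∎$$

## Appendix C. Proof of Lemma 7

Condition on $\omega$ and write $D=f(x^*)-f'(x^*)$. By the chain rule, the divergence of the primed interaction from the unprimed one is

$$\mathrm{KL}(P'\|P)+\tfrac12D^2\,\mathbb E'[n_*\mid\omega].$$

Pinsker's inequality bounds their total variation distance by $\sqrt{\mathrm{KL}(P'\|P)/2}+\frac12|D|\sqrt{\mathbb E'[n_*\mid\omega]}$. Average over $\omega$ using Cauchy–Schwarz, and bound $\mathbb P'(n_*>T/2)$ by Markov's inequality. ∎

## Appendix D. Proof of Lemma 8

Let $\Sigma_1,\Sigma_2\succeq\tau^2I$ have difference $\Gamma$. The sum of the two divergences between the corresponding centered Gaussians is $\frac12\operatorname{tr}(\Sigma_1^{-1}\Gamma\Sigma_2^{-1}\Gamma)$. Hence

$$\mathrm{KL}\big(\mathcal N(0,\Sigma_1)\,\|\,\mathcal N(0,\Sigma_2)\big)\le\frac{\|\Gamma\|_F^2}{2\tau^4}. \tag{13}$$

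Put $D=\xi_{x^*}-\xi'_{x^*}$, so that $\mathbb ED^4\le CL^2$. Revealing a variable that has the same law under both hypotheses can only increase the divergence. We do this in two ways.

First reveal $\Xi$. The $N$ training vectors are then independent Gaussians, whose covariances under the two hypotheses differ by $\frac{\alpha^2}{d}(\xi\xi^T-\xi'\xi'^T)$. We have

$$\|\xi\xi^T-\xi'\xi'^T\|_F\le|D|\,(|\xi|+|\xi'|).$$

By Cauchy–Schwarz, the square of the right side has mean at most $CLp$. With (13), this gives the first bound.

Alternatively, write the $p\times N$ matrix of training values as

$$Y=\frac{\alpha}{\sqrt d}\big(\xi\vartheta^T+\Xi\Theta\big)+\tau Z,$$

where $\vartheta\in\mathbb R^N$, $\Theta\in\mathbb R^{(d-1)\times N}$ and $Z$ have independent standard normal entries. Reveal $(\vartheta,\Theta)$ but not $\Xi$. The rows of $Y$ are then independent Gaussians. Row $x$ has mean $\alpha\xi_x\vartheta/\sqrt d$ and covariance $\frac{\alpha^2}{d}\Theta^T\Theta+\tau^2I$. Only row $x^*$ changes, so the conditional divergence is

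$$\frac{D^2}{2}\,\vartheta^T\Big(\Theta^T\Theta+\frac{d\tau^2}{\alpha^2}I\Big)^{-1}\vartheta .$$

Dropping $\Theta^T\Theta$ and taking expectations gives the second bound. For $d>N+2$, dropping the multiple of the identity and using the inverse Wishart mean $\mathbb E(\Theta^T\Theta)^{-1}=I/(d-N-2)$ gives the third. ∎
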